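# Blind Compressed Sensing with Sparsifying Transforms Is Computationally Hard at Every Undersampling Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image that is nearly sparse in a known orthonormal basis can be recovered stably, in polynomial time, from few linear measurements. Blind compressed sensing seeks the same guarantee when the transform that sparsifies the image patches is unknown. In this work, we show that no efficient method has this guarantee, assuming the subexponential hardness of learning with errors. We construct random images for which one unitary transform sparsifies every overlapping patch, leaving a vanishing fraction of significant coefficients. A vanishing fraction of measurements suffices to recover these images if the transform is known, or if computation is unlimited. Nevertheless, every polynomial-time method fails to recover them stably, even from 99% of a full set of noiseless measurements. The method may use any sensing matrix, may sample adaptively, and need not estimate a transform. The result holds even when the transform is known in advance to any prescribed inverse-polynomial accuracy. The main new tool is an embedding of matrix products into a single convolution that is exact outside a sparse set of pixels.

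## 1. Introduction

Sparse models learned from the measurements themselves often reconstruct images better than fixed ones. Their theory is much weaker than that of ordinary compressed sensing. In this work, we show that part of this difference cannot be removed. We first review the known guarantees and lower bounds, and then describe our contributions.

### 1.1. Compressed Sensing

Suppose that $x\in\mathbb C^p$ is close to a vector with $\delta p$ nonzero coefficients in a known orthonormal basis. Then $O(\delta p\log(1/\delta))$ Gaussian measurements and a convex program recover $x$. The error is proportional to the distance from sparsity plus the measurement noise [5, 26]. No assumption is made on the locations or values of the coefficients.

### 1.2. Blind Compressed Sensing

In blind compressed sensing (BCS), introduced by Gleichman and Eldar [11], the basis is unknown. Ravishankar and Bresler [16] formulated BCS for a single image whose overlapping patches are sparsified by an unknown square transform, and applied it to magnetic resonance imaging (MRI). They proved that their algorithms converge to the set of critical points, and asked when global minimizers are reached. Behind this lies a more basic question. Can any efficient algorithm match the guarantee of compressed sensing without knowing the transform?

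The known positive results either restrict the data or weaken the guarantee. Aghagolzadeh and Radha [1] established uniqueness and polynomial-time results for BCS with random sparse codes. For fully observed data, square dictionaries can be learned under random models [22, 23], and alternating minimization converges locally under conditions on the codes [17]. Hazan and Ma [13] and Bhaskara and Tai [3] treat arbitrary fully observed data. Their representations grow quadratically with the sparsity and polynomially with the inverse accuracy.

### 1.3. Computational Lower Bounds

Finding an optimal or nearly optimal sparse factorization is intractable in several formulations [12, 18, 25]. These results do not settle the question above. A BCS method only has to return the image. It may use a different model internally, and it may take many more measurements than the sparsity requires. Moreover, overlapping patches are strongly dependent, so a hard collection of vectors cannot simply be declared to be the patches of an image. We know of no earlier lower bound for general reconstruction algorithms in this model.

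### 1.4. Contributions

#### 1.4.1. Highlights

Let $n$ be the number of pixels in a patch, and let the image size $p\ge n^4$ be any fixed power of $n$. We work at a sparsity rate $\delta=2^{-(\log n)^\gamma}$ with $\gamma>0$, which is eventually smaller than every negative power of $\log p$. Exhaustive search recovers such images stably from $O(\delta p\log(1/\delta))$ measurements. Under the learning with errors (LWE) assumption, we prove that polynomial-time stable recovery needs more than $(1-\tau)p$ measurements, for every fixed $\tau>0$.

The result holds for unitary transforms and for every patch stride, including the maximal overlap used in [16]. It covers all sensing matrices, and hence all k-space sampling patterns in MRI. It also shows that the formulation of [16] cannot be efficiently solved even approximately, and even from an excellent initial transform.

The result is conditional and asymptotic, and the hard images are artificial. Recovery fails at relative error $n^{-\varepsilon}$, for any fixed $\varepsilon>0$. We make no claim about constant relative error or about natural images.

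#### 1.4.2. Techniques

We start from a known idea. A pseudorandom periodic function can be matched on most inputs by a low-degree polynomial, and hence by a linear function of public features. Daniely [8] used this idea for halfspace learning, and related LWE-based reductions appear in [10, 24]. It also underlies the non-rigidity theorem of Alman and Williams [2]. Cosines of LWE-type responses were used by Song, Zadik, and Bruna [21].

Two obstacles remain. With maximal overlap, each row of the transform acts on the image as a scalar convolution, whereas the reduction needs matrix products. In addition, a unitary transform near the identity applies the reversed filter along with the filter. Proposition 3.2 overcomes both obstacles. It is inspired by subset convolution [4] and by constructions for fast matrix multiplication [6, 7, 20]. The feature we need is that almost every output of the convolution is itself an entry of a matrix product, with no further processing.

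### 1.5. Organization

Section 2 formulates the problem and shows that it is solvable with unlimited computation. Section 3 constructs the hard images. Section 4 states the hardness results, which are proved in the Appendix. Section 5 concludes.

## 2. Problem Formulations

### 2.1. Transform-Based Blind Compressed Sensing

An image $x\in\mathbb C^p$ is a $\sqrt p\times\sqrt p$ array with periodic boundary. The operator $P_j$ extracts a $\sqrt n\times\sqrt n$ patch as a vector in $\mathbb C^n$. With stride $r$, the patch corners lie on $r\mathbb Z^2$ and there are $N=p/r^2$ patches. We assume that $r$ divides $\sqrt n$ and that $\sqrt n$ divides $\sqrt p$. Logarithms are to base two.

Given a sensing matrix $A$ and measurements $y\in\mathbb C^m$, the unitary formulation of [16] is
$$
\text{(P2)}\qquad \min_{x,W,B}\ \nu\|Ax-y\|_2^2+\sum_{j=1}^N\|WP_jx-b_j\|_2^2\quad\text{s.t.}\quad W^HW=I,\ \ \|B\|_0\le s .
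$$
Here $B$ has columns $b_j$, and we omit an energy bound on $x$ that can be taken inactive. Problem (P1) of [16] instead uses a penalty that keeps $W$ well conditioned. To cover both cases, let
$$
\mathcal W=\{W\in\mathbb C^{n\times n}:\ \|W\|_2\le2,\ \|W^{-1}\|_2\le2\}.
$$
We define the normalized sparsification error, and its optimum at sparsity rate $\delta$, by
$$
E(x,W,B)^2=\frac{r^2}{n}\sum_{j=1}^N\|WP_jx-b_j\|_2^2,\qquad
\sigma_\delta(x)=\min_{W\in\mathcal W,\ \|B\|_0\le\delta nN}E(x,W,B).
$$
The normalization reflects that each pixel lies in $n/r^2$ patches.

### 2.2. Stable Recovery with Unlimited Computation

A standard covering argument shows that not knowing $W$ costs few measurements.

**Lemma 2.1.** *For $0<\delta\le1/4$, there is a family $\mathcal V_\delta$ of at most $2^{O(n^3)}\binom{p}{\lfloor2\delta p\rfloor}$ subspaces of $\mathbb C^p$, each of dimension at most $2\delta p$, such that every $x$ is within distance $3\sigma_\delta(x)+2^{1-n}\|x\|_2$ of one of them.*

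*Proof.* The patches split into $n/r^2$ tilings of the image. Let $\mathcal N\subset\mathcal W$ be a $2^{-n}$-net in operator norm, of size at most $(1+2^{n+2})^{2n^2}$. Choose a tiling, a matrix $W'\in\mathcal N$, and a set of $\lfloor2\delta p\rfloor$ coefficient positions in that tiling. The images whose tiles are $W'^{-1}b_j$, with codes supported on these positions, form a subspace. Let $\mathcal V_\delta$ consist of all such subspaces.

Let $(W,B)$ attain $\sigma_\delta(x)$. On average, a tiling carries at most $\delta p$ nonzeros and squared error $\sigma_\delta(x)^2$. By Markov's inequality, some tiling has at most twice each of these amounts. Take $W'\in\mathcal N$ nearest to $W$, and let $x_0$ have tiles $W'^{-1}b_j$ on that tiling. Then $\|x-x_0\|_2\le2(\sqrt2\,\sigma_\delta(x)+2^{-n}\|x\|_2)$. ∎

**Proposition 2.2.** *Let $0<\delta\le1/4$, and let $A$ have independent $N(0,1/m)$ entries, where $m\ge c_0(\delta p\log(1/\delta)+n^3)$ for a large absolute constant $c_0$. Given $y=Ax+e$, let $\hat x$ minimize $\|y-A\hat x\|_2$ over the union of the subspaces in $\mathcal V_\delta$. For each $x$, with probability $1-2^{-\Omega(m)}$,*
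$$
\|\hat x-x\|_2\le 9\sigma_\delta(x)+4\|e\|_2+6\cdot2^{-n}\|x\|_2 .\tag{2.1}
$$

*Proof.* On a fixed real subspace of dimension at most $m/16$, the singular values of $A$ lie in $[1/2,3/2]$ except with probability $2\exp(-m/32)$ [9]. For $V\in\mathcal V_\delta$, the real and imaginary parts of the vectors in $V+\mathbb Cx$ span a real subspace of dimension at most $4\delta p+2$. By a union bound, the singular value bounds hold on all these subspaces. With $x_0$ as in Lemma 2.1,
$$
\tfrac12\|\hat x-x\|_2\le\|y-A\hat x\|_2+\|e\|_2\le\|y-Ax_0\|_2+\|e\|_2\le\tfrac32\|x-x_0\|_2+2\|e\|_2 .
$$
This gives (2.1). ∎

### 2.3. Efficient Schemes

An *efficient scheme* with $m$ measurements is a randomized, possibly nonuniform algorithm running in time polynomial in $p$. It chooses $m$ complex linear functionals, each of which may depend on the earlier answers. It receives their values at $x$ and outputs an image $\hat x$. Any polynomial-time decoder for a fixed or random sensing matrix is a special case.

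Each answer is rounded at random, without bias, to a prescribed polynomial number of bits. With this convention, a scheme can be simulated from polynomially many bits of $x$, up to exponentially small total variation distance. A probability is *negligible* if it is $n^{-\omega(1)}$.

### 2.4. Learning with Errors

Fix an integer $\mu\ge1$. For a dimension $\kappa$, put $\alpha=\kappa^{-\mu}$, and let $q$ be the least power of two with $q\ge\kappa^{\mu+2}$. Let $\chi$ be the discrete Gaussian with standard deviation parameter $\alpha q/\sqrt\kappa$, conditioned on $[-\alpha q,\alpha q]$. The conditioning removes mass $2^{-\Omega(\kappa)}$.

For a uniformly random secret $z\in\mathbb Z_q^\kappa$, an LWE sample is a pair $(a,\ell)$. The vector $a\in\mathbb Z_q^\kappa$ is uniform, and the *response* is $\ell=\langle a,z\rangle+\eta \bmod q$, with $\eta\sim\chi$.

**Assumption LWE($\theta$).** *For each fixed $\mu$ and all large $\kappa$, no circuit of size $2^{\kappa^\theta}$ distinguishes independent LWE samples with a common secret from uniform pairs with advantage greater than $2^{-\kappa^\theta}$.*

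LWE is supported by reductions from worst-case lattice problems [15, 19]. The best known algorithms for these parameters take time $2^{\Theta(\kappa)}$ [14], so the assumption is believed for every $\theta<1$. We need it only for some $\theta>1/2$.

## 3. Construction and Properties

### 3.1. Construction

The image has the form $x=Ru+w$, where $R$ is large. The component $u$ is sparse and stores public features of the LWE vectors. The component $w$ fills almost all pixels with pseudorandom values. A secret filter predicts $w$ from $u$ at most pixels, and the transform subtracts this prediction.

Let $\lambda\ge3$ be an integer, and set
$$
S=2^\lambda,\qquad d=\kappa\log q,\qquad L=\lceil17\sqrt{d\lambda}\,\rceil,\qquad h=\lceil L\log(2d+1)\rceil .
$$

#### 3.1.1. Feature Step

We index the coordinates of $\mathbb R^{2^h}$ by $T\in\{0,1\}^h$.

**Proposition 3.1.** *There are maps $\Phi,\Theta:\mathbb Z_q^\kappa\to\mathbb R^{2^h}$, computable in time $2^{O(h)}$ times a polynomial in the precision, with $\|\Phi(a)\|_\infty\le1$ and $\|\Theta(z)\|_1\le2^h$. For every $z$ and uniformly random $a$, the inequality*
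$$
\big|\langle\Theta(z),\Phi(a)\rangle-\cos(2\pi\langle a,z\rangle/q)\big|\le2^{-L}\tag{3.1}
$$
*fails with probability at most $2/S$.*

*Proof.* Write the $d$ bits of $a$ as $(1+\epsilon_l)/2$. Since $q$ is a power of two, the $\epsilon_l$ are independent uniform signs. Modulo one, $\langle a,z\rangle/q$ is a linear combination of these bits with coefficients in $[-1/2,1/2]$. Hence
$$
2\pi\langle a,z\rangle/q\equiv\psi_0+Y\pmod{2\pi},\qquad Y=\sum_{l=1}^d\psi_l\epsilon_l ,
$$
where $\psi_0,\dots,\psi_d$ depend only on $z$, and $|\psi_l|\le\pi/2<2$ for $l\ge1$.

Put $Y_0=\sqrt{8d\lambda}$, so that $L\ge6Y_0$. Hoeffding's inequality gives $\Pr(|Y|>Y_0)\le2\exp(-\lambda)\le2/S$. For $|Y|\le Y_0$, the degree-$L$ Taylor polynomial of $\cos(\psi_0+Y)$ has error at most $Y_0^{L+1}/(L+1)!\le2^{-L}$.

Expand this polynomial in the multilinear monomials of degree at most $L$ in the $\epsilon_l$. There are at most $(d+1)^L\le2^h$ such monomials. The absolute values of the coefficients sum to at most $\sum_{l\le L}(2d)^l\le(2d+1)^L\le2^h$. Let $\Phi(a)$ list the monomials and $\Theta(z)$ the coefficients, both padded with zeros. ∎

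#### 3.1.2. Convolution Step

We next arrange that almost every output of one convolution is an inner product of length $2^h$, with a different pair of vectors at each output. Set
$$
h'=(2h+1)\lambda,\qquad D=1+2h+2h',\qquad Q=S^D .
$$
The *digits* of an integer are the $D$ base-$S$ digits of its residue modulo $Q$. An integer is *regular* if none of its digits is $0$, $1$, or $S-1$. Among any $Q$ consecutive integers, a fraction of at most $3D/S$ is irregular.

**Proposition 3.2.** *There are sets $\mathcal I,\mathcal K$ of size at most $Q$, an injective map $v\mapsto(i(v),k(v))$ from the regular integers in $[0,Q)$ to $\mathcal I\times\mathcal K$, and integers $f(i,T),g(k,T)\in[0,Q)$ for $i\in\mathcal I$, $k\in\mathcal K$, $T\in\{0,1\}^h$, with the following properties.*

*(a) The integers $g(k,T)$ are distinct and irregular.*

*(b) For every regular $v\in[0,Q)$ and every $T$, we have $f(i(v),T)+g(k(v),T)=v$. No other choice of $(i,T,k,T')$ makes $f(i,T)+g(k,T')$ regular.*

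*(c) No difference $g(k,T')-f(i,T)$ is regular.*

*Proof.* Divide the digit places into one *tag* place, $h$ *feature pairs*, and $h'$ *control pairs*. Number the two places of each pair $0$ and $1$. The *header* of a regular $v$ consists of its tag digit and its $2h$ feature digits. Writing the header in binary gives a string $c\in\{0,1\}^{h'}$, which determines the header.

Given a regular $v\in[0,Q)$ and $T\in\{0,1\}^h$, split $v$ into two summands $f$ and $g$, digit by digit.

- If the tag digit is $\zeta$, then $f$ receives $\lfloor\zeta/2\rfloor$ and $g$ receives $\lceil\zeta/2\rceil$.
- In the $l$th feature pair, $f$ receives the digit in place $T_l$ and $g$ receives the other digit.
- In the $l$th control pair, $f$ receives the digit in place $c_l$ and $g$ receives the other digit.

Each digit stays in its place, and all remaining digits of $f$ and $g$ are zero. Thus $f+g=v$, with no carries.

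Let $i(v)$ consist of the header and the control digits given to $f$. Let $k(v)$ consist of the header and the control digits given to $g$. Let $\mathcal I$ and $\mathcal K$ be the sets of values taken. Then $f$ depends only on $(i(v),T)$, and $g$ only on $(k(v),T)$. The map $v\mapsto(i(v),k(v))$ is a bijection onto the pairs $(i,k)$ with equal headers.

In each pair of places, $g(k,T)$ has exactly one zero digit, so it is irregular. The positions of these zeros determine $T$ and $c$, and hence the header. The nonzero control digits then determine $k$. This proves (a).

Now take any $f(i,T)$ and $g(k,T')$. If the headers of $i$ and $k$ differ, their binary strings differ at some bit $l$. In the $l$th control pair, $f$ and $g$ then occupy the same place, and both are zero in the other place. If $T\ne T'$, the same happens in a feature pair. At a place where both are zero, the sum has digit $0$ or $1$, depending on the carry. The difference has digit $0$ or $S-1$, depending on the borrow. So both the sum and the difference are irregular in these cases.

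If the headers agree and $T=T'$, the sum is the regular integer with indices $(i,k)$. This proves (b). Whenever the headers agree, the tag digit of $g$ exceeds that of $f$ by $0$ or $1$. The difference then has tag digit $S-1$, $0$, or $1$, which completes the proof of (c). ∎

#### 3.1.3. Image and Transform Step

Assume that $Q$ divides $\sqrt n$. Cut each image row into segments of length $Q$, and denote position $v\in[0,Q)$ of segment $t$ by $(t,v)$. This pixel is *regular* if $v$ is regular. The following random choices are independent.

1. For each $i\in\mathcal I$, draw two uniform secrets $z_i,z_i'\in\mathbb Z_q^\kappa$.
2. For each segment $t$ and each $k\in\mathcal K$, draw a uniform vector $a_{t,k}\in\mathbb Z_q^\kappa$. Set $u(t,g(k,T))=\Phi(a_{t,k})_T$, and set $u=0$ elsewhere.
3. For each regular pixel $(t,v)$, let $\ell$ and $\ell'$ be LWE responses to $a_{t,k(v)}$ under the secrets $z_{i(v)}$ and $z'_{i(v)}$. Draw $\xi,\xi'$ uniformly from $[0,1)$, and set
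$$
w(t,v)=\cos\frac{2\pi(\ell+\xi)}q+\sqrt{-1}\,\cos\frac{2\pi(\ell'+\xi')}q .\tag{3.2}
$$
Set $w=0$ at irregular pixels.

The image is $x=Ru+w$. Note that it is computed from the LWE samples without using the secrets.

Let $\mathbf 1_f$ denote the unit impulse at $f$, and define the filter
$$
\varphi=\sum_{i,T}\big(\Theta(z_i)_T+\sqrt{-1}\,\Theta(z_i')_T\big)\,\mathbf 1_{f(i,T)} .
$$
It is supported in $[0,Q)$, and $\|\varphi\|_1\le\Lambda:=2^{h+1}Q$. Let $F$ be circular convolution with $\varphi$ along the image rows. Let $K\in\mathbb C^{n\times n}$ be the same convolution on one patch, with zero boundary conditions. The transform is the unitary matrix
$$
W=\exp(-H/R),\qquad H=K-K^H .\tag{3.3}
$$
The operators $F$, $K$, and $K^H$ have norm at most $\Lambda$ on both $\ell_2$ and $\ell_\infty$.

### 3.2. Parameters and Computational Cost

Fix $\theta\in(1/2,1)$, $\varepsilon>0$, integers $\mu\ge1$ and $C\ge4$, and
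$$
0<\gamma<\frac{2\theta-1}{5\theta}.\tag{3.4}
$$
Let $n$ tend to infinity through powers of four, and put
$$
p=n^C,\qquad \delta=2^{-(\log n)^\gamma},\qquad \beta=(\log n)^{-\mu}.\tag{3.5}
$$
Choose $\theta'\in(1/2,\theta)$ such that (3.4) also holds with $\theta'$ in place of $\theta$. We run the construction with
$$
\kappa=\lceil(\log n)^{1/\theta'}\rceil,\qquad \lambda=\lceil2(\log n)^\gamma\rceil,\qquad R=n^\varepsilon .
$$
Then $h=(\log n)^{1/(2\theta')+\gamma/2+o(1)}$, and
$$
\log Q=D\lambda=O(h\lambda^2)=(\log n)^{1/(2\theta')+5\gamma/2+o(1)}=o(\log n).
$$
In particular, $Q$ is a power of two that divides $\sqrt n$ for large $n$. We also have
$$
\Lambda,\,Q,\,S=n^{o(1)},\qquad D/S=o(\delta),\qquad 2^{-L}+1/q=o(\alpha),\qquad \alpha=o(\beta).\tag{3.6}
$$
The image can therefore be generated, to any polynomial precision, in time $\mathrm{poly}(p)=2^{O(\kappa^{\theta'})}$.

## 4. Hardness Results

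The following theorem is our main result. Its probabilities are over the image and the random choices of the algorithm.

**Theorem 4.1.** *Assume LWE($\theta$) for some $\theta\in(1/2,1)$, and fix $\tau\in(0,1)$. There is a constant $\rho=\rho(\tau)>0$ such that, for the parameters in Section 3.2 and all large $n$, the random image $x$ and unitary transform $W$ of Section 3.1 have the following properties.*

*(i) $\|x\|_\infty\le n^\varepsilon$ and $\|W-I\|_2\le n^{-\varepsilon/2}$.*

*(ii) Except with negligible probability, for each of the $p$ overlapping patches, all but $\delta n$ entries of $WP_jx$ have magnitude at most $\beta$. In particular, $\sigma_\delta(x)\le\beta\sqrt p$ for every stride.*

*(iii) Every efficient scheme with $m\le(1-\tau)p$ measurements has $\|\hat x-x\|_2\ge\rho\sqrt p$, except with negligible probability.*

*(iv) Fix any stride. Every polynomial-time algorithm that is given all of $x$, and returns $W'\in\mathcal W$ and $B'$ with $\|B'\|_0\le nN/8$, has $E(x,W',B')\ge\rho\sqrt p$, except with negligible probability.*

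Parts (i) and (ii) are unconditional. By (ii) and Proposition 2.2, exhaustive search attains error $O(\beta\sqrt p)$ from $O(\delta p\log(1/\delta))$ measurements. If $W$ is known, the same error is attained in polynomial time, by applying $\ell_1$ minimization [5] in the orthonormal basis given by $W$ on one tiling. Part (iii) thus isolates a computational cost of not knowing the transform.

**Corollary 4.2.** *Assume LWE($\theta$) for some $\theta\in(1/2,1)$. Let $p$ and $\delta$ be as in (3.5), let the stride be arbitrary, and fix $\tau\in(0,1)$ and $\varepsilon',\mu'>0$. For large $n$, no efficient scheme with $m\le(1-\tau)p$ noiseless measurements achieves*
$$
\|\hat x-x\|_2\le(\log p)^{\mu'}\sigma_\delta(x)+n^{-\varepsilon'}\|x\|_2\tag{4.1}
$$
*with probability at least $1/p$ for every image $x$. This remains true if $\sigma_\delta$ is defined using unitary transforms only.*

*Proof.* Apply Theorem 4.1 with $\mu>\mu'$ and $\varepsilon<\varepsilon'$. By (i) and (ii), the right side of (4.1) is $o(\sqrt p)$ except with negligible probability. This contradicts (iii). ∎

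Since $C$ is arbitrary, the corollary excludes every measurement bound of the form $\delta p\,\mathrm{polylog}(p)+\mathrm{poly}(n)$. A polynomial-time method achieving (4.1) with such a bound would refute LWE($\theta$) for every $\theta>1/2$.

**Corollary 4.3.** *In the setting of Theorem 4.1, consider (P2) with $A=I$, $y=x$, $\nu=n/r^2$, and $s=\lfloor\delta nN\rfloor$. Except with negligible probability, any polynomial-time algorithm returns an objective value at least $\rho^2/(2\beta^2)$ times the optimum. This holds even if the algorithm may use $nN/8$ nonzero coefficients.*

*Proof.* After multiplication by $r^2/n$, the objective at $(x',W',B')$ is $\|x'-x\|_2^2+E(x',W',B')^2$. By (ii), its minimum is at most $\beta^2p$. For unitary $W'$, we have $E(x,W',B')\le\|x'-x\|_2+E(x',W',B')$. By (iv), the value returned is at least $\rho^2p/2$. ∎

The corollary applies to polynomially many iterations of the algorithm for (P2) in [16]. Moreover, $\varepsilon$ may be any constant in Theorem 4.1, so the initial transform $I$ can be within any prescribed inverse-polynomial distance of $W$. An accurate initial transform therefore does not suffice without further assumptions on the image.

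The next theorem gives the analogous result for exactly sparse patches and noisy measurements. It uses a well-conditioned transform, as in (P1).

**Theorem 4.4.** *In the setting of Theorem 4.1, there are a random image $\tilde x$ and a transform $\tilde W$ with $\|\tilde W-I\|_2\le n^{-\varepsilon/2}$ such that, except with negligible probability,*
$$
\|\tilde x-x\|_\infty\le\beta\qquad\text{and}\qquad\|\tilde WP_j\tilde x\|_0\le\delta n\quad\text{for all $p$ patches}.
$$
*Consequently, let $A$ have at most $(1-\tau)p$ rows, with $\|A\|_2\le1$, and put $e=A(x-\tilde x)$. Except with negligible probability, $\|e\|_2\le\beta\sqrt p$, and any polynomial-time decoder given $A\tilde x+e$ has $\|\hat x-\tilde x\|_2\ge(\rho-\beta)\sqrt p$.*

For non-overlapping patches, which form a collection of separate signals as in [11], we obtain a much smaller sparsity rate.

**Theorem 4.5.** *Assume LWE($\theta$) for some $\theta\in(1/2,1)$. Let $r=\sqrt n$, and replace (3.4) by $0<\gamma<(2\theta-1)/\theta$. There is a random image with $\|x\|_2\le n^\varepsilon\sqrt p$ that satisfies (iii) and (iv) of Theorem 4.1. Except with negligible probability, $E(x,W,B)\le\beta\sqrt p$ for some unitary $W$ and some $B$ with $\|B\|_0\le\delta p$. Hence Corollaries 4.2 and 4.3 hold for these parameters.*

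If LWE($\theta$) holds for all $\theta<1$, Theorem 4.5 allows every $\gamma<1$. The ratio between the numbers of measurements needed by efficient and unrestricted recovery is then at least $2^{(\log n)^{\gamma}}$, for every fixed $\gamma<1$.

## 5. Conclusions

We showed that, under a standard cryptographic assumption, the stable recovery guarantee of compressed sensing has no efficient blind counterpart. The obstruction is present for a single image, maximally overlapping patches, and a unitary transform, and no choice of measurements avoids it. Efficient BCS algorithms with stable recovery guarantees must therefore use properties of the image beyond transform sparsity.

Two questions remain open. We do not know whether hardness persists at polynomially small sparsity rates. Our proof also does not cover the case in which the patches are exactly sparse and the measurements are exactly noiseless.

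## Appendix A. Hardness Proofs

### A.1. Proof of Theorem 4.1

Throughout, $n$ is sufficiently large. We may assume $\tau\le1/2$. We establish the following statements in order.

1. The filter predicts $w$ at almost all pixels of every patch.
2. The unitary transform sparsifies every patch.
3. The image is indistinguishable from one in which $w$ is truly random.
4. A truly random $w$ cannot be recovered from undersampled measurements.

Call a pixel $(t,v)$ *good* if it is regular and (3.1) holds for $a=a_{t,k(v)}$ with both $z=z_{i(v)}$ and $z=z'_{i(v)}$. Call a pixel of a patch *interior* if it is not in the first or last $Q$ columns of that patch.

**Lemma A.1.** *At every good pixel, $u=0$, $F^Hu=0$, and $|w-Fu|\le10\alpha$. Except with negligible probability, all but $\delta n$ pixels of every patch are both good and interior.*

*Proof.* Let $(t,v)$ be regular. Then $u(t,v)=0$ by Proposition 3.2(a). A nonzero term in $(F^Hu)(t,v)$ would require $v\equiv g(k,T')-f(i,T)\pmod Q$, which (c) excludes.

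A term in $(Fu)(t,v)$ requires $v\equiv f(i,T)+g(k,T')\pmod Q$. By (b), this forces $i=i(v)$, $k=k(v)$, and $T=T'$. The sum then equals $v$ as an integer, so the term comes from segment $t$ itself. Summing over $T$ gives
$$
(Fu)(t,v)=\langle\Theta(z_{i(v)}),\Phi(a_{t,k(v)})\rangle+\sqrt{-1}\,\langle\Theta(z'_{i(v)}),\Phi(a_{t,k(v)})\rangle .
$$
Each cosine in (3.2) is within $2\pi(\alpha+1/q)$ of its noiseless value $\cos(2\pi\langle a,z\rangle/q)$. At a good pixel, (3.1) and (3.6) therefore give
$$
|w-Fu|\le\sqrt2\,\big(2\pi(\alpha+1/q)+2^{-L}\big)\le10\alpha .
$$

Now fix a patch and condition on the secrets. The patch has $2Q\sqrt n$ non-interior pixels and at most $3Dn/S$ irregular pixels. Each regular pixel fails to be good with probability at most $4/S$. The numbers of such failures in the $\sqrt n$ rows are independent and lie in $[0,\sqrt n]$. By Hoeffding's inequality, their sum exceeds $5n/S$ with probability at most $\exp(-2\sqrt n/S^2)$.

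This probability remains negligible after a union bound over the $p$ patches. The fraction of exceptional pixels in each patch is then at most $2Q/\sqrt n+(3D+5)/S$, which is at most $\delta$ by (3.6). ∎

**Lemma A.2.** *Parts (i) and (ii) of Theorem 4.1 hold.*

*Proof.* The images $u$ and $w$ have disjoint supports, with $\|u\|_\infty\le1$ and $\|w\|_\infty\le\sqrt2$. Hence $\|x\|_\infty\le R$. Since $H$ is skew-Hermitian, $\|W-I\|_2\le\|H\|_2/R\le2\Lambda/R\le n^{-\varepsilon/2}$. This proves (i).

The power series of (3.3) shows that $W-I+H/R$ has norm at most $(2\Lambda/R)^2$ on $\ell_\infty$. Also, $\|HP_jw\|_\infty\le3\Lambda$. It follows that
$$
\big\|WP_jx-(RP_ju+P_jw-HP_ju)\big\|_\infty\le\frac{4\Lambda^2+3\Lambda}{R}=n^{-\varepsilon+o(1)}\le\alpha .
$$
At interior pixels, $HP_ju$ agrees with $Fu-F^Hu$. By Lemma A.1, the entry of $WP_jx$ at a good interior pixel has magnitude at most $11\alpha\le\beta$.

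Let $b_j$ retain the other entries of $WP_jx$. For any stride, $\|B\|_0\le\delta nN$ and $E(x,W,B)^2\le(r^2/n)Nn\beta^2=\beta^2p$. This proves (ii). ∎

Let $x^\circ$ be the image obtained from the same construction when all responses are replaced by independent uniform elements of $\mathbb Z_q$.

**Lemma A.3.** *Every polynomial-time test that reads the image to polynomial precision distinguishes $x$ from $x^\circ$ with negligible advantage.*

*Proof.* Order the at most $2Q$ secrets. In the $l$th hybrid, replace the responses belonging to the first $l$ secrets by uniform values. The extreme hybrids are $x$ and $x^\circ$.

Two adjacent hybrids differ only in the responses of one secret, with some index $i$. These occur at the pixels $(t,v)$ with $i(v)=i$. Since $v\mapsto(i(v),k(v))$ is injective, distinct such pixels use distinct, independent vectors $a_{t,k(v)}$.

Given challenge samples, use their vectors and responses at these pixels. Generate all other vectors, secrets, and responses directly, form the image, and run the test. This produces one hybrid when the challenge consists of LWE samples, and the next hybrid when it is uniform.

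The resulting circuit has size $\mathrm{poly}(p)=2^{O(\kappa^{\theta'})}\le2^{\kappa^\theta}$. Finite-precision sampling contributes an exponentially small error. Apart from this error, the total advantage is at most $2Q\cdot2^{-\kappa^\theta}$. This is negligible because $\kappa^\theta\ge(\log n)^{\theta/\theta'}$. ∎

The next lemma places no limit on computation.

**Lemma A.4.** *Let $\omega\in\mathbb R^M$ have independent entries distributed as $\cos(2\pi\xi)$, with $\xi$ uniform on $[0,1)$. Suppose that $\hat\omega$ is computed from at most $(1-\tau')M$ adaptively chosen real linear measurements of $\omega$. Then, for $0<\rho'\le1$,*
$$
\Pr\big(\|\hat\omega-\omega\|_2\le\rho'\sqrt M\big)\le\big(13\,\rho'^{\,\tau'/3}\big)^M .
$$

*Proof.* Fix the random choices of the procedure. By orthogonalizing its queries and adding queries if necessary, we may assume that it uses exactly $M_1=\lfloor(1-\tau')M\rfloor$ orthonormal vectors. Complete these to an orthonormal basis, as a measurable function of the answers $y\in\mathbb R^{M_1}$. Let $y'$ denote the remaining coordinates of $\omega$ in this basis.

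The map $\omega\mapsto(y,y')$ preserves Lebesgue measure. Indeed, it is a composition of maps that fix some initial coordinates and apply to the others an orthogonal matrix depending only on the fixed ones. Each such map preserves measure by Fubini's theorem.

Let $\mathcal G\subset[-1,1]^M$ be the set on which the procedure succeeds. On $\mathcal G$, we have $\|y\|_2\le\sqrt M$, and $y'$ lies in a ball of radius $\rho'\sqrt M$ determined by $y$. In any dimension, a ball of radius $\sqrt M$ has volume at most $\exp(\pi M)$, because $\exp(-\pi\|\cdot\|_2^2)$ integrates to one. Thus
$$
\mathrm{vol}(\mathcal G)\le\exp(2\pi M)\,\rho'^{\,\tau'M}.
$$

Each entry of $\omega$ has density $\pi^{-1}(1-t^2)^{-1/2}$. The $3/2$ power of this density has integral at most $\pi^{-3/2}\int_{-1}^1(1-|t|)^{-3/4}\,dt=8\pi^{-3/2}<2$. Hölder's inequality gives $\Pr(\mathcal G)\le2^{2M/3}\,\mathrm{vol}(\mathcal G)^{1/3}$. Finally, $2^{2/3}\exp(2\pi/3)<13$. ∎

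**Lemma A.5.** *Parts (iii) and (iv) of Theorem 4.1 hold with $\rho=\tfrac14\,104^{-6/\tau}$.*

*Proof.* Condition on $u$. The real and imaginary parts of $x^\circ$ at the regular pixels form a vector $\omega$ as in Lemma A.4, with $M\ge2(1-\delta)p\ge p$. All other pixels are fixed.

A complex measurement of $x^\circ$ amounts to two real measurements of $\omega$. If $m\le(1-\tau)p$ and $\delta\le\tau/2$, then $2m\le(1-\tau/2)M$. Apply Lemma A.4 with $\tau'=\tau/2$ and $\rho'=4\rho$. Every scheme with $m\le(1-\tau)p$ measurements, efficient or not, then satisfies
$$
\Pr\big(\|\hat x-x^\circ\|_2\le4\rho\sqrt p\big)\le8^{-p}.\tag{A.1}
$$

For (iii), consider the test that simulates the scheme on its input image and accepts if the computed reconstruction error is at most $2\rho\sqrt p$. By (A.1), it accepts $x^\circ$ with negligible probability. By Lemma A.3, the same is true for $x$. This proves (iii).

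For (iv), each $V\in\mathcal V_{1/8}$ has dimension at most $p/4$. The orthogonal projection of an image onto $V$ is computed from at most $p/4$ measurements. By (A.1), $x^\circ$ is within $4\rho\sqrt p$ of $V$ with probability at most $8^{-p}$. Since $p\ge n^4$, we have $|\mathcal V_{1/8}|\le4^p$. A union bound and Lemma 2.1 give
$$
\Pr\big(\sigma_{1/8}(x^\circ)\le1.2\,\rho\sqrt p\big)\le2^{-p}.
$$
Consider the test that runs the algorithm in (iv), checks its constraints, and accepts if the computed value of $E$ is at most $1.1\,\rho\sqrt p$. It accepts $x^\circ$ with negligible probability. Lemma A.3 again transfers this conclusion to $x$. ∎

Lemmas A.2 and A.5 prove Theorem 4.1.

### A.2. Proofs of Theorems 4.4 and 4.5

*Proof of Theorem 4.4.* Put $G=I-F/R$ and $\tilde W=I-K/R$. Then $\|\tilde W-I\|_2\le\Lambda/R\le n^{-\varepsilon/2}$, and
$$
Gx=Ru+w-Fu-Fw/R .
$$
By Lemma A.1, $|Gx|\le10\alpha+2\Lambda/R\le11\alpha$ at good pixels.

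Let $b$ be obtained from $Gx$ by setting these pixels to zero, and put $\tilde x=G^{-1}b$. The Neumann series for $G^{-1}$ gives $\|\tilde x-x\|_\infty\le11\alpha/(1-\Lambda/R)\le\beta$. At interior pixels, $\tilde WP_j\tilde x$ agrees with $G\tilde x=b$. It therefore vanishes at all good interior pixels, and Lemma A.1 gives the sparsity bound.

Finally, $A\tilde x+e=Ax$. The last assertion follows from Theorem 4.1(iii) and the triangle inequality. ∎

*Proof of Theorem 4.5.* Choose $\theta'\in(1/2,\theta)$ with $\gamma<(2\theta'-1)/\theta'$, and define $\kappa$ and $\lambda$ as in Section 3.2. Then $h=(\log n)^{1/(2\theta')+\gamma/2+o(1)}=o(\log n)$. Set $R=n^{(1+\varepsilon)/2}$. The convolution step is not needed.

For each coordinate $i$ with $2^h<i\le n$, draw secrets $z_i,z_i'$. For each patch $j$, draw a vector $a_j$. Let $u_j\in\mathbb C^n$ equal $\Phi(a_j)$ on the first $2^h$ coordinates and zero elsewhere. Let $w_j$ vanish on those coordinates. Define its $i$th entry, for $i>2^h$, by (3.2), using responses to $a_j$ under $z_i$ and $z_i'$. Set $P_jx=Ru_j+w_j$. Then $\|P_jx\|_2\le n^{(1+\varepsilon)/2+o(1)}$, so $\|x\|_2\le n^\varepsilon\sqrt p$.

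For $i>2^h$, let row $i$ of $K$ contain $\Theta(z_i)+\sqrt{-1}\,\Theta(z_i')$ in its first $2^h$ columns. Let all other entries of $K$ vanish, and define $H$ and $W$ by (3.3). We have $K^Hu_j=0$ and $\|H\|_2\le2^{h+2}\sqrt n$. Expanding the exponential gives
$$
\big\|WP_jx-(Ru_j+w_j-Ku_j)\big\|_2\le\frac{\|H\|_2}{R}\|w_j\|_2+\frac{\|H\|_2^2}{R^2}\|P_jx\|_2\le n^{(1-\varepsilon)/2+o(1)}\le\alpha\sqrt n .
$$

As in Lemma A.1, the $i$th entry of $w_j-Ku_j$ has magnitude at most $10\alpha$ unless (3.1) fails for one of its two secrets. Given the secrets, the patches are independent. By Hoeffding's inequality, at most $5p/S$ entries have such a failure, except with probability $\exp(-2N/S^2)$. Let $B$ retain the transform coefficients at these entries and the first $2^h$ coefficients of each patch. Then $\|B\|_0\le(5/S+2^h/n)p\le\delta p$, and $E(x,W,B)\le11\alpha\sqrt p\le\beta\sqrt p$.

Each secret is used once with each $a_j$, so the proof of Lemma A.3 applies with at most $2n$ hybrid steps. With uniform responses, the image has at least $2(1-\delta)p$ independent real coordinates distributed as in Lemma A.4. The proof of Lemma A.5 then gives (iii) and (iv). ∎
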